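# Uniform posterior consistency of random Bernstein polynomials for mixed-type bounded data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Dirichlet multivariate Bernstein polynomial process of Liu, Wehrhahn, Barrientos and Jara (2025), a prior for densities on a product of simplices and a hypercube. They proved $L_1$ consistency at continuous densities under a tail condition on the polynomial degrees. We remove that condition and extend the conclusion to every density of finite entropy. For centering densities bounded away from zero and infinity, we then strengthen the topology. Under every fully supported prior on the degrees, the posterior is consistent at every continuous density in a weighted supremum norm, and hence uniformly on compact subsets of the interior. Our main result is that it is uniformly consistent on the whole space at every continuous density if and only if degrees with $D$ basis functions have prior probability at most $\exp(-cD\log D)$, for some $c>0$ and all large $D$. Poisson priors fail this condition in dimension $d\ge2$. For them, the Hölder smoothness that guarantees uniform consistency at positive densities has threshold $d/2$.

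## 1 Introduction

Many studies record compositions, such as the shares of a day given to different activities, together with measurements confined to known intervals. An observation is then a point of

$$\Delta_d=S_{d_1}\times\cdots\times S_{d_M}\times[0,1]^{d_{M+1}},\qquad d=d_1+\cdots+d_{M+1},$$

where $S_r$ is the $r$-dimensional simplex. A joint density on $\Delta_d$ is often used to report conditional densities at selected covariate values, or to describe the distribution near the boundary. Consistency in $L_1$ justifies neither use, since it does not control a density at any given point.

Random Bernstein polynomials on $[0,1]$ are due to Petrone (1999). Their strong consistency under tail conditions on the degree was shown by Petrone and Wasserman (2002) and Walker (2004). Hellinger rates were obtained by Ghosal (2001), Walker et al. (2007) and Kruijer and van der Vaart (2008), and Rousseau (2010) reached adaptive near-minimax rates with a richer family of beta mixtures. Barrientos et al. (2015) treated one simplex. Binette and Guillotte (2018) proved $L_1$ consistency at bounded densities for general sieve priors whose model probabilities decay exponentially in the model dimension.

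The closest work is Liu et al. (2025), who defined the prior on $\Delta_d$. Their Theorem 4.4 gives $L_1$ consistency at continuous densities when degrees beyond thresholds of order $o(n^{1/((M+1)d_l)})$ have exponentially small prior probability. This excludes the Poisson priors used in their computations. For Gaussian location mixtures with a conjugate centering measure, Bariletto and Walker (2026) proved Hellinger consistency without a tail condition on the scale. Supremum-norm results for other priors include Giné and Nickl (2011), Castillo (2014) and Ho and Walker (2022). We know of no characterization of uniform consistency for Bernstein priors, even on $[0,1]$.

We show that the tail of the degree prior is irrelevant in $L_1$ and in the interior, and we determine exactly which tails are needed at the boundary. Section 2 fixes notation. Section 3 states the results, Section 4 applies them to common priors, and Section 5 concludes. All proofs are in the supplementary material.

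## 2 Bernstein polynomials on $\Delta_d$

Since $[0,1]=S_1$, the space $\Delta_d$ is a product of $q=M+d_{M+1}$ simplices, which we call factors. A single simplex, or a hypercube alone, is allowed. Factor $a$ has dimension $d'_a$ and $d'_a+1$ barycentric coordinates $x_i$, $i\in I_a$. Put $I=\bigcup_aI_a$ and $\ell=|I|\le2d$, and let $I'\subset I$ index the $d$ original coordinates. Densities and $L_1$ norms refer to the uniform probability measure $\mu$ on $\Delta_d$.

Let $k=(k_1,\ldots,k_{M+1})$ be a vector of degrees, with $k_l\ge d_l$ for $l\le M$ and $k_{M+1}\ge1$. Set $m_a=k_l-d_l$ for the $l$th simplex and $m_a=k_{M+1}-1$ for each factor of the hypercube. Write $m_i=m_a$ for $i\in I_a$, and define

$$\mathcal J=\Big\{j\in\mathbb N_0^I:\sum_{i\in I_a}j_i=m_a\text{ for all }a\Big\},\qquad b_j(x)=\prod_am_a!\prod_{i\in I}\frac{x_i^{j_i}}{j_i!}.$$

The number of basis functions is

$$D=D(k)=|\mathcal J|=k_{M+1}^{d_{M+1}}\prod_{l\le M}\binom{k_l}{d_l}\asymp\prod_a(m_a+1)^{d'_a}.$$

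Each $K_j=Db_j$ is a product of Dirichlet and beta densities. A kernel located at $x$ occupies a volume of order

$$v_k(x)=\prod_a(m_a+1)^{-d'_a-1/2}\prod_{i\in I}(m_ix_i+1)^{1/2}.$$

Let $\varpi(x)=\prod_{i\in I}\sqrt{x_i}$. We have $\max\{1,(m_i+1)x_i\}\le m_ix_i+1\le m_i+1$, and every factor has a coordinate of size at least $1/(d+1)$. Therefore

$$c\max\{D^{-1},\varpi(x)D^{-1/2}\}\le v_k(x)\le CD^{-1/2}.\tag{1}$$

The volume is of order $D^{-1/2}$ in the interior, but only $D^{-1}$ at a vertex.

## 3 Random Bernstein polynomials on $\Delta_d$

### 3.1 The prior model

Up to a null set, $\Delta_d$ is partitioned by the cells

$$A_j=\{x\in\Delta_d:\ j_i<(m_i+1)x_i\le j_i+1\text{ for }i\in I'\},\qquad j\in\mathcal J,$$

and $\mu(A_j)\asymp1/D$. The prior $\Pi$ of Liu et al. (2025) is the law of

$$g=\sum_{j\in\mathcal J}w_jK_j,\qquad w_j=F(A_j),\qquad F\sim{\rm DP}(M_0,F_0),\qquad k\sim p(k)=\prod_lp_l(k_l),$$

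with $F$ and $k$ independent. Given $k$, the vector $w$ is Dirichlet with parameters $\alpha_j=M_0F_0(A_j)$. We use two conditions.

**(A)** Each $p_l$ has full support, $M_0>0$, and $F_0$ has a positive density.

**(B)** The density of $F_0$ is bounded away from zero and infinity.

Condition (A) is the support condition of Liu et al. (2025). Condition (B) gives $\alpha_j\asymp1/D$, and it holds for the uniform $F_0$ in their implementation.

### 3.2 Posterior consistency

Let $X_1,X_2,\ldots$ be i.i.d. from $G_0$, with density $g_0$, and let $\Pi_n$ be the posterior given the first $n$ observations. We say that $T_n\to0$ *a posteriori* if $\Pi_n(T_n>\epsilon)\to0$ almost surely for every $\epsilon>0$. The posterior is *uniformly consistent* at $g_0$ if $\|g-g_0\|_\infty\to0$ a posteriori.

The first result, proved in Section S2, removes the tail and continuity assumptions from Theorem 4.4 of Liu et al. (2025).

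**Theorem 3.1.** *Assume (A). If $\int g_0\log g_0\,d\mu<\infty$, then $\|g-g_0\|_1\to0$ a posteriori.*

For continuous densities, which may have zeros, the error can be bounded at all points simultaneously. Section S3 contains the proof.

**Theorem 3.2.** *Assume (A) and (B), and let $g_0$ be continuous. For every $\epsilon>0$ there is $C_\epsilon<\infty$ such that, almost surely,*

$$\Pi_n\Big(|g(x)-g_0(x)|\le\epsilon+C_\epsilon\frac{\log n}{n\,v_k(x)}\ \text{ for all }x\in\Delta_d\Big)\to1.\tag{2}$$

*Moreover, $\|\varpi\,(g-g_0)\|_\infty\to0$ a posteriori.*

The weighted norm dominates a multiple of the $L_1$ norm, because $1/\varpi$ is integrable. It also controls the supremum over any compact subset of the interior. Our main theorem says when the weight can be dropped.

**Theorem 3.3.** *Assume (A) and (B). The posterior is uniformly consistent at every continuous density if and only if*

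$$\liminf_{D(k)\to\infty}\frac{\log\{1/p(k)\}}{D(k)\log D(k)}>0.\tag{3}$$

*If (3) fails, then there is a dense $G_\delta$ subset of the continuous densities with values in $[3/4,5/4]$ on which*

$$\liminf_{n\to\infty}{\rm E}_{g_0}\Pi_n(\|g-g_0\|_\infty\le1/4)=0.\tag{4}$$

The logarithm in (3) has a simple source. Only one kernel is nonzero at a vertex. Giving it appreciable weight costs about $\log D$ in log prior probability, while only about $n/D$ observations favor doing so.

Smoothness can take the place of (3). Let $C^\beta$ consist of the restrictions to $\Delta_d$ of $\beta$-Hölder functions on $[0,1]^d$, with the quotient norm.

**Theorem 3.4.** *Assume (A), (B), and $\log\{1/p_l(t)\}=O(t^{d/2}\log t)$ for every $l$. Let $\beta>0$.*

*(i) If $g_0\in C^\beta$ is strictly positive, then almost surely*

$$\Pi_n\big(\|g-g_0\|_1>n^{-\beta/(2\beta+d)}(\log n)^{d+1}\big)\to0.$$

*If also $\beta>d/2$, the posterior is uniformly consistent at $g_0$.*

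*(ii) If $\beta<d/2$, then (4) holds for some density $g_0\in C^\beta$ with values in $[3/4,5/4]$.*

The positive parts of Theorems 3.3 and 3.4 are proved in Section S4, and the negative parts in Section S5.

### 3.3 Marginal and conditional distributions

Split the factors into a response $x'$ and covariates $y$. Theorem 4.5 of Liu et al. (2025) controls the conditional density on average over $y$. The next statement, proved in Section S6, is uniform in $y$.

**Corollary 3.5.** *Assume (A) and (B), and let $g_0$ be continuous. Let $\mathcal K$ be a compact subset of the interior of the covariate space on which the marginal $g_0(y)$ is positive. Then, a posteriori,*

$$\sup_{y\in\mathcal K}|g(y)-g_0(y)|\to0,\qquad\sup_{y\in\mathcal K}\|g(\cdot\mid y)-g_0(\cdot\mid y)\|_1\to0.$$

*Under (3), $\mathcal K$ may meet the boundary, and $\|\cdot\|_1$ may be replaced by $\|\cdot\|_\infty$.*

## 4 Illustrations

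Take $F_0$ uniform. Theorems 3.1 and 3.2 apply to all of the following priors.

On $[0,1]$ we have $D(k)=k$. Petrone's prior is therefore uniformly consistent at every continuous density when the degree is Poisson, but not when it is geometric or negative binomial.

On a general $\Delta_d$, let $p_l(t)\propto\exp(-t^{r_l}\log t)$ with $r_l>0$, and put $T=\max_lk_l^{r_l}$. Then $\log\{1/p(k)\}\asymp T\log T$ for large $T$, and the largest $D$ compatible with $T$ has order $T^{\sum_ld_l/r_l}$. Thus (3) holds exactly when $\sum_ld_l/r_l\le1$. In particular, $p_l(t)\propto\exp(-t^d\log t)$ satisfies (3). Taking equal degrees shows that $p_l(t)\propto\exp(-t^d)$ does not.

When $d\ge2$, Poisson and negative binomial degrees violate (3) and satisfy the assumption of Theorem 3.4. At positive Hölder densities they attain the minimax $L_1$ rate up to a logarithmic factor, and their threshold for uniform consistency is $\beta=d/2$.

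## 5 Concluding remarks

Tail conditions on the degrees are needed only for consistency at the boundary, where (3) is necessary and sufficient. We have not settled the case $\beta=d/2$ of Theorem 3.4, or determined rates in the supremum norm. The results concern the untruncated Dirichlet process with fixed precision.

# Supplementary material

Constants $c,C>0$ may change between occurrences. They may depend on $\Delta_d$, the prior and $g_0$, but not on $n$, $k$ or points of $\Delta_d$. We write $v=v_k$ and $\lambda=(\log n)/n$. The empirical measure is $\mathbb P_n$, and $\sum_X$, $\prod_X$ run over the observations. The law with density $g$ is $G$, and $\mathcal R_n=\int\prod_X(g/g_0)(X)\,d\Pi$.

For a signed measure $W$ on $\mathcal J$, put $KW=\sum_jW_jK_j$ and $W(\chi)=\sum_j\chi(j)W_j$. The uniform distribution $u$ on $\mathcal J$ satisfies $Ku=1$.

## S1 Estimates for the kernels

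Put $s_i(x)=m_ix_i$ and $\sigma_i(x)=\sqrt{s_i(x)+1}$. Identify $j\in\mathcal J$ with a point of $\Delta_d$ at which $s=j$. Define the pseudometric

$$\rho(x,y)=\big|\sqrt{s(x)}-\sqrt{s(y)}\big|,$$

with coordinatewise square roots and the Euclidean norm. Let $U(z,r)$ denote its closed balls, and put $\widetilde K_j(x)=e^{-\rho(j,x)^2/4}/v(j)$.

**Lemma S1.**

*(i) We have $v(y)\le(1+\rho(y,z))^\ell v(z)$ and $\mu(U(z,r))\le C(1+r)^{2d}v(z)$. For $r\le1$, $\mu(U(z,r))\ge cr^{2d}v(z)$.*

*(ii) We have $K_j(x)\le Ce^{-\rho(j,x)^2}/v(j)$. If $\rho(x,y)\le1$, then $|K_j(x)-K_j(y)|\le C\rho(x,y)\widetilde K_j(x)$.*

*(iii) For each $z$ and $r\ge1$, there is $\mathcal N\subset\mathcal J$ with $|\mathcal N|\le C$ such that $\max_{j\in\mathcal N}K_j\ge ce^{-r^2/8}/v(z)$ on $U(z,2r)$.*

*(iv) We have $\sum_jb_j(x)\rho(j,x)^2\le\ell$.*

*Proof.* For a given point, choose a largest coordinate in each factor and call it the pivot.

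(i) The first claim follows from $\sigma_i(y)\le(1+\rho(y,z))\sigma_i(z)$. Next, $v(z)\asymp\prod\sigma_i(z)/(m_i+1)$, with the product over the $d$ non-pivot coordinates of $z$. On $U(z,r)$ we have $|s_i-s_i(z)|\le(1+r)^2\sigma_i(z)$, which gives the upper bound. For the lower bound, increase each non-pivot coordinate by at most $cr^2\sigma_i(z)/(m_i+1)$ and compensate in the pivots. For small $c$, the resulting box lies in $U(z,r)$.

(ii) Let $\pi_t(y)=e^{-y^2}y^{2t}/t!$ and $c_m=\prod_am_a!e^{m_a}m_a^{-m_a}\asymp\prod_a\sqrt{m_a+1}$. Stirling's formula gives

$$K_j(x)=Dc_m\prod_i\pi_{j_i}(\sqrt{s_i})\asymp\frac1{v(j)}\exp\Big\{-\sum_i\Lambda(j_i,s_i)\Big\},\tag{S1}$$

where $\Lambda(t,s)=t\log(t/s)-t+s$. The inequalities $(\sqrt t-\sqrt s)^2\le\Lambda(t,s)\le(t-s)^2/s$ give the first claim. With $\pi_{-1}=0$,

$$|\pi_t'(y)|=2|\sqrt t-y|\big(\pi_t+\sqrt{\pi_t\pi_{t-1}}\big)(y)\le C(t+1)^{-1/2}|\sqrt t-y|\,e^{-(\sqrt t-y)^2/2}.$$

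The second claim follows from the mean value theorem on the segment from $\sqrt{s(x)}$ to $\sqrt{s(y)}$.

(iii) Let $\delta=c_1r$. Given $x\in U(z,2r)$, put $j_i=\lfloor(\delta\lfloor\sqrt{s_i(x)}/\delta\rfloor)^2\rfloor$ at its non-pivot coordinates, and complete $j$ to an element of $\mathcal J$. The number of indices obtained as $x$ varies is bounded in terms of $c_1$ and $\ell$.

At non-pivot coordinates, $0\le s_i-j_i\le(2\delta+1)\sqrt{s_i}$. Hence $0\le j_i-s_i\le d(2\delta+1)\sqrt{s_i}$ at the pivots. It follows that $\rho(j,x)^2\le\sum_i\Lambda(j_i,s_i)\le C(1+c_1^2r^2)$, and so $v(j)\le Cr^\ell v(z)$. Apply (S1) with $c_1$ small.

(iv) Use $(\sqrt{j_i}-\sqrt{s_i})^2\le(j_i-s_i)^2/s_i$ and the binomial variance. ∎

For $1/\tau\in\mathbb N$, partition $\mathbb R^I$ into grid cubes of diameter $\tau$. Their nonempty preimages under $x\mapsto\sqrt{s(x)}$ are called *$\tau$-blocks*. The letter $B$ denotes a 1-block, and $z_B$ is a fixed point of $B$. Each $B$ is a union of at most $\tau^{-\ell}$ $\tau$-blocks. A ball of radius $r$ meets at most $C(1+r)^\ell$ 1-blocks. There are at most $C\sqrt D$ 1-blocks in all, since $\sqrt{s(x)}$ lies on a product of spheres of radii $\sqrt{m_a}$ and dimensions $d'_a$.

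By Lemma S1(i) and (ii), there is a constant $R_0$ with $\int_{U(j,R_0)}K_j\,d\mu\ge0.9$ for every $j$. Integration over $U(z_B,R_0+1)$ then shows that, for $W\ge0$,

$$W(B)\le C\|KW\|_\infty v(z_B).\tag{S2}$$

Conversely, suppose $W\ge0$ and $W(B)\le C(v(z_B)+\lambda')$ for all $B$, where $\lambda'\ge0$. Summing over blocks gives, for each $t\ge0$,

$$\sum_jW_j(1+\rho(j,x))^t\widetilde K_j(x)\le C_t\{1+\lambda'/v(x)\}.\tag{S3}$$

## S2 Proof of Theorem 3.1

We use the testing method of Schwartz (1965) and the stick-breaking sieve of Shen et al. (2013). An additional test handles very large degrees.

**Lemma S2.** *Assume (A). Let $0<\epsilon_n\le0.1$ and $n\epsilon_n^2\ge n^b$ for some $b>0$ and all large $n$. Suppose that, for every $c>0$, almost surely $\mathcal R_n\ge e^{-cn\epsilon_n^2}$ eventually. Then $\Pi_n(\|g-g_0\|_1>8\epsilon_n)\to0$ almost surely. If $g_0$ is bounded, then also $\Pi_n(\lambda\sqrt D>C\epsilon_n^2)\to0$ almost surely, with $C$ independent of the sequence $\epsilon_n$.*

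*Proof.* Suppose that data events $T_n$ hold eventually almost surely, and that $\int_{\mathcal A_n}G^n(T_n)\,d\Pi\le e^{-cn\epsilon_n^2}$ for some $c>0$. Then Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma give $\Pi_n(\mathcal A_n)\to0$ almost surely. We use this three times.

Let $N=\lfloor c_0n\epsilon_n^2/\log n\rfloor$ with $c_0\le1$ small. Let $\mathcal S_n$ be the set of $(k,w)$ for which some set of at most $N$ indices has mass at least $1-\epsilon_n$. Minus the logarithm of the stick remaining after $N$ breaks is gamma with shape $N$ and rate $M_0$. Hence

$$\Pi(\mathcal S_n^c)\le\{M_0\log(1/\epsilon_n)\}^N/N!\le e^{-cn\epsilon_n^2},$$

and $\mathcal S_n^c$ is negligible.

The part of $\mathcal S_n$ with $\max_am_a\le n^9$ is covered by $n^{CN}$ balls of $L_1$ radius $3\epsilon_n$: choose the degrees, the indices, and an $\epsilon_n$-net of their weights. Let $T_n$ require $|\mathbb P_n(Y)-G_0(Y)|\le\epsilon_n/2$ for every set $Y=\{g_1>g_0\}$ with $g_1$ a center. By Hoeffding's inequality, $T_n$ holds eventually if $c_0$ is small. If $\|g-g_1\|_1\le3\epsilon_n$ and $\|g-g_0\|_1>8\epsilon_n$, then $G(Y)-G_0(Y)\ge\epsilon_n$. Thus $G^n(T_n)\le e^{-n\epsilon_n^2/2}$.

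For the rest of $\mathcal S_n$, let $T_n$ require that some $0.9n$ or more observations differ pairwise by more than $n^{-4}$ in every coordinate. Choose $H$ with $G_0(g_0>H)<0.05$. The probability that two observations in $\{g_0\le H\}$ are not so separated is $O(n^{-2})$. Hence $T_n$ holds eventually.

For any $(k,w)\in\mathcal S_n$, there is a union $Y$ of at most $N$ balls $U(j,R_0)$ with $G(Y)\ge0.8$. If $m_a>n^9$, each ball has width less than $n^{-4}$ in the coordinates of factor $a$, for large $n$. Then $T_n$ forces $\mathbb P_n(Y)\le0.1+N/n$, so $G^n(T_n)\le e^{-cn}$. This proves the first claim.

Finally, suppose $(k,w)\in\mathcal S_n$ and $\|g-g_0\|_1\le8\epsilon_n$. By (1) and Lemma S1(i), the same union satisfies $0.4\le G_0(Y)\le C\|g_0\|_\infty N/\sqrt D$. This gives the second claim. ∎

Now let $g_0$ have finite entropy and let $\delta>0$. Truncate $g_0$ to $[1/H,H]$, approximate the result almost everywhere by continuous functions in this range, and normalize. For large $H$, dominated convergence yields a continuous positive density $g_1$ with $\int g_0\log(g_0/g_1)\,d\mu<\delta$.

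The polynomials $\sum_jg_1(j)b_j$ converge uniformly to $g_1$ as $\min_am_a\to\infty$, and the law of $w$ has full support. Every uniform neighborhood of $g_1$ therefore has positive prior probability. So $g_0$ is in the Kullback–Leibler support of $\Pi$. By Jensen's inequality and the strong law, $\mathcal R_n\ge e^{-cn}$ eventually for every $c>0$.

Lemma S2 with constant $\epsilon_n$ proves Theorem 3.1. For bounded $g_0$ it also gives

$$\lambda\sqrt D\to0\quad\text{a posteriori}.\tag{S4}$$

## S3 Proof of Theorem 3.2

We first show that posterior draws approximately satisfy the first-order conditions that characterize the maximum likelihood mixture (Lindsay, 1983). We then localize these conditions with a slowly varying weight, in the manner of a Caccioppoli energy estimate.

### S3.1 Two posterior inequalities

**Lemma S3.** *Assume (A) and (B). Fix the data, degrees with $D\le n^2$, and a family of at most $n^2$ functions $\chi:\mathcal J\to[0,1]$. With posterior probability at least $1-C/n$ given $k$,*

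$$\mathbb P_n\log(1+tK_j/g)\le t+C\lambda,\tag{S5}$$

$$w(\chi)\le(1+t)\,\mathbb P_n\{K(\chi w)/g\}+C\lambda/t,\tag{S6}$$

*for all $j\in\mathcal J$, all $t\in(0,1]$, and all $\chi$ in the family.*

*Proof.* Sethuraman (1994) showed that $F$ has the law of $(1-V)F+V\delta_\vartheta$, with $V\sim{\rm Beta}(1,M_0)$, $\vartheta\sim F_0$ and $F$ independent. Insert this in the marginal likelihood and substitute $t=V/(1-V)$. It follows that

$$\sum_j\alpha_j\int_0^\infty(1+t)^{-n-M_0-1}\prod_X\{1+tK_j(X)/g(X)\}\,dt$$

has posterior mean one. It is therefore at most $n$ with probability at least $1-1/n$. The product increases with $t$. Keeping only the integral over $[t,\infty)$ gives

$$\prod_X\{1+tK_j(X)/g(X)\}\le n(n+M_0)\alpha_j^{-1}(1+t)^{n+M_0}.$$

Since $\alpha_j\ge c/n^2$, this proves (S5).

For (S6), introduce the component labels $J(X)$ and put $S=\sum_X\chi(J(X))$. Given $w$, the labels are independent and $S$ has mean $\bar S=n\mathbb P_n\{K(\chi w)/g\}$. Given the labels, we may write $w=\Gamma/\Gamma(1)$, with independent gamma variables $\Gamma_j$ of shapes $\alpha_j+\#\{X:J(X)=j\}$. By Bernstein's inequality for bounded and for gamma variables, outside probability $Cn^{-3}$,

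$$\sqrt S\le\sqrt{\bar S}+C\sqrt{\log n},\qquad\sqrt{\Gamma(\chi)}\le\sqrt{S+M_0}+C\sqrt{\log n},\qquad\sqrt{\Gamma(1)}\ge\sqrt n-C\sqrt{\log n}.$$

As $w(\chi)\le1$, these imply $\sqrt{w(\chi)}\le\sqrt{\bar S/n}+C\sqrt\lambda$. Square, and take a union bound over $\chi$. ∎

We need only one property of the data. Fix $\tau$. There are polynomially many pairs consisting of degrees with $D\le n^2$ and a $\tau$-block $B'$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely all such pairs eventually satisfy

$$|\mathbb P_n(B')-G_0(B')|\le\tau G_0(B')+C\lambda/\tau,\tag{S7}$$

with $C$ independent of $\tau$.

### S3.2 Local masses

Let $g_B=K(1_Bw)$.

**Lemma S4.** *Let $g_0$ be bounded. Suppose that (S5) holds, that (S6) holds for the indicators of 1-blocks, and that (S7) holds with $\tau=1$. Then, for every $B$ and every $R$ above a constant,*

$$\mathbb P_n\big[1\{\rho(\cdot,z_B)>R\}\,g_B/g\big]\le C\{w(B)e^{-R^2/8}+\lambda\},\tag{S8}$$

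$$w(B)\le C\{v(z_B)+\lambda\}.\tag{S9}$$

*Proof.* On the annulus $r<\rho(\cdot,z_B)\le2r$ we have $g_B\le Cw(B)e^{-(r-1)^2}/v(z_B)$. Take $\mathcal N$ from Lemma S1(iii), and put $t=w(B)e^{-r^2/8}$. For large $r$, it follows that $t\max_{\mathcal N}K_j\ge e^{r^2/2}g_B$ on the annulus.

By concavity, $\log(1+e^{r^2/2}y)\ge r^2y/2$ for $y\in[0,1]$. So the contribution of the annulus to $\mathbb P_n(g_B/g)$ is at most

$$2r^{-2}\sum_{j\in\mathcal N}\mathbb P_n\log(1+tK_j/g)\le Cr^{-2}\{w(B)e^{-r^2/8}+\lambda\}.$$

Summing over $r=R,2R,4R,\ldots$ proves (S8). Now (S6) with $t=1$ gives

$$w(B)\le2\mathbb P_n(U(z_B,R))+Ce^{-R^2/8}w(B)+C\lambda.$$

Fix $R$ so that the middle term is at most $w(B)/2$. Then (S7) and Lemma S1(i) give (S9). ∎

### S3.3 A localizing weight

Let $L$ be a large integer, and put

$$\theta=L^{-1/2},\qquad r=8\ell+2,\qquad\eta=\theta^r=L^{-4\ell-1}.$$

In the rest of Section S3, the constants $c,C$ do not depend on $L$. For $z\in\Delta_d$, define

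$$\chi(x)=\chi_z(x)=\Big[1+\sum_i\{\phi(s_i(x))-\phi(s_i(z))\}^2\Big]^{-3\ell},\qquad\phi(s)=\sqrt{1+s/L^2}.$$

Since $|\phi(s)-\sqrt s/L|\le1$,

$$\chi(x)\asymp(1+\rho(x,z)/L)^{-6\ell},\qquad\chi(y)\le C(1+\rho(x,y)/L)^{6\ell}\chi(x).\tag{S10}$$

These relations remain valid when $\chi$ and $\rho$ are regarded as functions of $s\in\mathbb R_+^I$. For $t\ge1$ we have $(s+1)^{t/2}|\phi^{(t)}(s)|\le C_tL^{-t}$. The chain rule therefore gives, for each multi-index $\gamma$,

$$\sigma^\gamma|\partial_s^\gamma\chi|\le C_\gamma L^{-|\gamma|}\chi.\tag{S11}$$

Let $\varsigma_i(x)$ be the largest power of two not exceeding $\sigma_i(x)$. For $\xi\in[-\theta,\theta]^I$, let $x^\xi$ have coordinates proportional to $x_ie^{\xi_i/\varsigma_i(x)}$ within each factor. Write ${\rm av}_\xi$ for the average over this cube.

**Lemma S5.** *For large $L$, all signed $\nu$, all $W\ge0$ and all measurable $\psi\ge0$:*

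*(i) $|K(\chi\nu)(x)-\chi(x)K\nu(x)|\le C\chi(x)\big[\theta\{{\rm av}_\xi K\nu(x^\xi)^2\}^{1/2}+\eta\widetilde K|\nu|(x)\big]$;*

*(ii) $KW(x^\xi)\le3KW(x)+C\eta\widetilde KW(x)$;*

*(iii) $\int\chi(x)\psi(x^\xi)\,d\mu(x)\le C\int\chi\psi\,d\mu$.*

*Proof.* Fix $x$ and put $Z_i(j)=(j_i-s_i(x))/\varsigma_i(x)$. Then $|Z|\le C(1+\rho(j,x))^2$. For small $\theta$, Lemma S1(ii) gives

$$(1+|Z|)^re^{|\xi\cdot Z|}K_j(x)\le C\widetilde K_j(x).\tag{S12}$$

Exponential tilting of the multinomial distribution gives

$$e^{\xi\cdot Z(j)}K_j(x)=\Omega(\xi)K_j(x^\xi),\qquad\Omega(\xi)=\sum_jb_j(x)e^{\xi\cdot Z(j)}.$$

Here $\Omega\ge1$ by Jensen's inequality. Also $\Omega\le C$, by (S12) together with (S2) and (S3) for $u$. Part (ii) now follows from $e^y\le3+|y|^re^{|y|}$.

For (i), consider the function $\xi\mapsto\Omega(\xi)K\nu(x^\xi)=K(e^{\xi\cdot Z}\nu)(x)$. Its Taylor polynomial of degree $r-1$ at zero has coefficients $K(Z^\gamma\nu)(x)/\gamma!$. By (S12), the remainder on the cube is at most $C\eta\widetilde K|\nu|(x)$. Equivalence of norms on polynomials of degree less than $r$ yields

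$$\theta^{|\gamma|}|K(Z^\gamma\nu)(x)|\le C\big[\{{\rm av}_\xi K\nu(x^\xi)^2\}^{1/2}+\eta\widetilde K|\nu|(x)\big],\qquad|\gamma|<r.\tag{S13}$$

Next expand $\chi$ along the segment from $s(x)$ to $j$. Every point of this segment is within $\rho$-distance $\rho(j,x)$ of $x$. By (S10) and (S11),

$$\chi(j)=\chi(x)+\sum_{1\le|\gamma|<r}c_\gamma Z^\gamma+O\big(\theta^{2r}\chi(x)(1+\rho(j,x))^C\big),\qquad|c_\gamma|\le C\theta^{2|\gamma|}\chi(x).$$

Multiply by $\nu_jK_j(x)$, sum over $j$, and apply (S13). This proves (i).

For (iii), note that $x_{i'}/\sigma_{i'}\le(m_a+1)^{-1/2}\le1/\sigma_i$ whenever $i,i'\in I_a$. Thus $x_i^\xi=x_i\exp\{O(\theta/\sigma_i)\}$. It follows that $\rho(x,x^\xi)\le C$ and $\chi(x)\asymp\chi(x^\xi)$. On each level set of $\varsigma$, the map $x\mapsto x^\xi$ is injective, with Jacobian $\prod_{i\in I}x_i^\xi/x_i\asymp1$. Since $\varsigma_i(x)\asymp\sigma_i(x^\xi)$, each point has boundedly many preimages. A change of variables gives (iii). ∎

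### S3.4 Completion of the proof

Fix $\epsilon>0$, take $L$ large, and put $\tau=\eta^3$. We may assume (S7) for both $1$ and $\tau$. By Theorem 3.1, (S4) and Lemma S3, the following hold with posterior probability tending to one:

- $D\le n^2$, and $\|g-g_0\|_1$ is below any prescribed positive constant;
- (S5) holds;
- (S6) holds for all $1_B$ and all $\chi_{z_B}$.

The rest of the argument is deterministic.

*Step 1: a comparison mixture of the same degree.* For $t\in(0,1)$, let $g^*(x)=\int g((1-t)x+ty)\,d\mu(y)$. Each coordinate of $(1-t)x+ty$ equals $(1-t)x_i+ty_i\sum_{i'\in I_a}x_{i'}$, a linear form with nonnegative coefficients. Hence $g^*=Kw^*$ for a measure $w^*\ge0$. Furthermore,

$$\|g^*-g_0\|_\infty\le t^{-d}\|g-g_0\|_1+\sup_{x,y}|g_0((1-t)x+ty)-g_0(x)|.$$

Choosing first $t$ and then the bound on $\|g-g_0\|_1$, we obtain $\|g^*-g_0\|_\infty\le\tau$.

Put $\omega=1+\lambda/v$. By (S2), both $w^*(B)$ and $u(B)$ are at most $Cv(z_B)$. Together with (S9), (S3) and (S10), this gives

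$$\widetilde KW\le C\omega,\qquad\widetilde K(\chi_zW)\le C\chi_z\omega\qquad\text{for }W\in\{w,w^*,u\}.\tag{S14}$$

Now let $z$ be one of the points $z_B$, and suppose that

$$\lambda\le\tau^{\ell+2}v(z).\tag{S15}$$

Write $\chi=\chi_z$ and $V=L^{4\ell}v(z)$. By (S10), $\sum_B\chi(z_B)(1+\rho(z_B,z))^{3\ell}\le CL^{4\ell}$. Lemma S1(i) then yields

$$\sum_B(\chi\omega^2v)(z_B)\le CV,\qquad\lambda\sum_B(\chi\omega^2)(z_B)\le C\tau^{\ell+2}V.\tag{S16}$$

In particular, $w(\chi)$, $u(\chi)$ and $\int\chi\omega^2d\mu$ are at most $CV$.

*Step 2: a localized score inequality.* Let $h=g+\eta$. In (S5), take $t=c\eta v(j)$ with $c$ so small that $tK_j\le\eta$. Since $\log(1+y)\ge y/(1+y)$,

$$\mathbb P_n(K_j/h)\le1+C\lambda/\{\eta v(j)\}.$$

Summing against $\chi W$ and using (S16),

$$\mathbb P_n\{K(\chi W)/h\}\le W(\chi)+C\eta V\qquad\text{for }W\in\{w^*,u\}.\tag{S17}$$

We need the reverse inequality for $w$. By (S6) with $t=\eta$, we have $\mathbb P_n\{K(\chi w)/g\}\ge w(\chi)-C\eta V$. To replace $g$ by $h$, treat separately the blocks within distance $L$ of the argument. By (S10),

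$$\frac{K(\chi w)}g-\frac{K(\chi w)}h=\frac{K(\chi w)}g\,\frac\eta h\le C\frac{\eta\chi}h+C\sum_B\chi(z_B)1\{\rho(\cdot,z_B)>L\}\frac{g_B}g.$$

Lemma S1(iv) and (S10) give $\chi\le CK(\chi u)$. So the first term has empirical mean at most $C\eta V$, by (S17). The second has the same bound, by (S8), (S9) and (S16). Thus $\mathbb P_n\{K(\chi w)/h\}\ge w(\chi)-C\eta V$.

Put $\Phi=K(\chi(w^*-w))/h$. Subtracting from (S17) gives

$$\mathbb P_n\Phi\le w^*(\chi)-w(\chi)+C\eta V=\int\Phi h\,d\mu+C\eta V.\tag{S18}$$

*Step 3: removing the data.* By (S14), $|\Phi|\le C\chi\omega/\eta$. By Lemma S1(ii) and (S14), the oscillation of $\Phi$ on a $\tau$-block inside $B$ is at most $C\tau\eta^{-2}(\chi\omega^2)(z_B)$. Hence (S7), (S16) and $\|g^*-g_0\|_\infty\le\tau$ give

$$\Big|\mathbb P_n\Phi-\int\Phi g^*d\mu\Big|\le C\eta^{-2}\sum_B(\chi\omega^2)(z_B)\{\tau v(z_B)+\lambda\tau^{-\ell-1}\}\le C\eta V.$$

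Let $\nu=w^*-w-\eta u$ and $f=K\nu=g^*-h$. With (S18), we obtain $\int\Phi f\,d\mu\le C\eta V$. Since $f/h\ge-1$,

$$\int K(\chi\nu)\frac fh\,d\mu=\int\Phi f\,d\mu-\eta\int K(\chi u)\frac fh\,d\mu\le C\eta V.\tag{S19}$$

*Step 4: the energy estimate.* Put $\mathcal E=\int\chi f^2/h\,d\mu$ and $Q=K(\chi\nu)-\chi f$. Where $\omega(x)\le2$, Lemma S5(ii) and (S14) give $h(x^\xi)\le Ch(x)$. At such points, Lemma S5(i) gives

$$\frac{Q(x)^2}{\chi(x)h(x)}\le C\chi(x)\big\{\theta^2\,{\rm av}_\xi(f^2/h)(x^\xi)+\eta\big\}.$$

Where $\omega>2$, we use $Q^2/(\chi h)\le C\chi\omega^2/\eta$. Every block meeting this region has $\mu(B)\le C\lambda$. Lemma S5(iii) and (S16) therefore yield

$$\int\frac{Q^2}{\chi h}\,d\mu\le C\theta^2\mathcal E+C\eta V.$$

Combine this with (S19) and $|Qf|\le\frac12\chi f^2+\frac12Q^2/\chi$. The result is $\mathcal E\le(\frac12+C\theta^2)\mathcal E+C\eta V$. For large $L$, therefore,

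$$\mathcal E\le C\eta V=Cv(z)/L.$$

*Step 5: pointwise control.* On $U(z,2)$ we have $\chi\ge c$ and $h+|f|\le C$. Let $x\in U(z,1)$. By Lemma S1(ii) and (S14), $|f|\ge|f(x)|/2$ on $U(x,c|f(x)|)$. The lower volume bound in Lemma S1(i) then gives $|f(x)|^{2d+2}\le C/L$. So, for $L$ large enough,

$$|g(x)-g_0(x)|\le(C/L)^{1/(2d+2)}+\eta+\tau\le\epsilon.$$

This covers every block for which $z_B$ satisfies (S15). On the other blocks, (S14) gives $|g-g_0|\le C\omega\le C\tau^{-\ell-2}\lambda/v$. This proves (2).

By (1), the event in (2) implies $\|\varpi(g-g_0)\|_\infty\le\epsilon+CC_\epsilon\lambda\sqrt D$. The last claim of the theorem follows from (S4). ∎

## S4 The positive parts of Theorems 3.3 and 3.4

By (1) and (2), the posterior is uniformly consistent at a continuous $g_0$ whenever

$$\lambda D\to0\quad\text{a posteriori}.\tag{S20}$$

The number of degree vectors with $D(k)\le t$ is polynomial in $t$. Under (3), it follows that for each $\delta>0$ there is $c>0$ with $\Pi(\lambda D>\delta)\le e^{-cn}$ for large $n$. The lower bound on $\mathcal R_n$ from Section S2 then gives (S20). Hence (3) is sufficient.

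The remaining proofs use two lemmas. The first follows the discretization method of Ghosal and van der Vaart (2007).

**Lemma S6.** *Assume (A) and (B). Suppose $g_0\ge b_0$ with $b_0\in(0,1]$, and $\|g_0-Kw^\circ\|_\infty\le\epsilon$, where $0<\epsilon\le b_0/4$ and $w^\circ$ is a probability vector of degree $k$. With probability at least $1-e^{-n\epsilon^2}$,*

$$\mathcal R_n\ge p(k)\exp\{-C\sqrt D\log^{\ell+1}(D/\epsilon)-Cn\epsilon^2\}.$$

*The constant depends on $g_0$ only through $b_0$.*

*Proof.* For complex $y$, $|\pi_t(y)|=e^{2({\rm Im}\,y)^2}\pi_t(|y|)\le e^{2({\rm Im}\,y)^2}$. By (S1), $K_j$ is an entire function of $\sqrt s$, bounded by $CD^2$ on polydiscs of radius 4 with real centers. On each 1-block it is therefore within $\epsilon/4$ of its Taylor polynomial of degree $\lceil C\log(D/\epsilon)\rceil$.

These piecewise polynomials lie in a space of dimension at most $C\sqrt D\log^\ell(D/\epsilon)$. By Carathéodory's theorem, there is a probability vector $w'$ with $N\le C\sqrt D\log^\ell(D/\epsilon)$ atoms and $\|Kw'-Kw^\circ\|_\infty\le\epsilon/2$.

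Write $w=\Gamma/\Gamma(1)$ with independent gamma variables of shapes $\alpha_j$, and let $\delta=\epsilon/(16D^2)$. Require that $\Gamma_j\in[w'_j+\delta,w'_j+2\delta]$ on the support of $w'$, and that the other $\Gamma_j$ sum to at most $2\delta$. These events are independent. Each has probability at least $\delta^C$, since $c/D\le\alpha_j$ and $\sum_j\alpha_j=M_0$. Together they imply $\sum_j|w_j-w'_j|\le\epsilon/(2D)$.

As $K_j\le D$, the set $\mathcal A=\{\|g-g_0\|_\infty\le2\epsilon\}$ has prior mass at least $p(k)\delta^{C(N+1)}$. By Jensen's inequality,

$$\log\mathcal R_n\ge\log\Pi(\mathcal A)+\sum_X\int\log(g/g_0)(X)\,d\Pi(g\mid\mathcal A).$$

The summands are bounded in absolute value by $C\epsilon$ and have mean at least $-C\epsilon^2$. Hoeffding's inequality finishes the proof. ∎

The second lemma is a quantitative form of the classical fact that a positive polynomial has nonnegative Bernstein coefficients in high degree.

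**Lemma S7.** *Let $P$ be a polynomial of total degree at most $N$, positive on $\Delta_d$. If $m=\min_am_a\ge C(N\max P/\min P)^2$, then $P=KW$ with $W\ge0$.*

*Proof.* The operator $\mathsf TP'=\sum_jP'(j)b_j$ preserves the polynomials of total degree at most $N$. Substituting $x_i=y_i^2$ turns such a polynomial $P'$ into a function on a product of unit spheres. On great circles, this function is a trigonometric polynomial of degree at most $2N$, bounded by $\|P'\|_\infty$. Bernstein's derivative inequality gives

$$|P'(j)-P'(x)|\le CNm^{-1/2}\rho(j,x)\|P'\|_\infty.$$

By Lemma S1(iv), $\|\mathsf T-{\rm Id}\|\le CNm^{-1/2}$ on this space. The Neumann series gives $\|\mathsf T^{-1}P-P\|_\infty\le\min P$. Take $W_j=(\mathsf T^{-1}P)(j)/D$. ∎

*Proof of Theorem 3.4(i).* Let $N=\lceil n^{1/(2\beta+d)}\rceil$. By Jackson's theorem, some polynomial $P$ of degree at most $N$ satisfies $\|P-g_0\|_\infty\le CN^{-\beta}$. After adding a constant, we may assume $\int P\,d\mu=1$. By Lemma S7, $P=Kw^\circ$ for a probability vector with all $m_a=\lceil CN^2\rceil$.

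For these degrees, $\sqrt D\asymp N^d$ and $\log\{1/p(k)\}\le CN^d\log N$. Lemma S6 shows that almost surely $\mathcal R_n\ge\exp(-CN^d\log^{2d+1}n)$ eventually. So Lemma S2 applies with $8\epsilon_n=n^{-\beta/(2\beta+d)}(\log n)^{d+1}$, and gives the stated rate. It also gives $D\le n^{2d/(2\beta+d)}(\log n)^C$ with posterior probability tending to one. When $\beta>d/2$, this implies (S20). ∎

## S5 The negative parts of Theorems 3.3 and 3.4

### S5.1 Large degrees fail at a vertex

**Lemma S8.** *Assume (A) and (B). There is $c_*>0$ such that, for every density $g_0\le5/4$,*

$$\Pi_n\big(1/2\le g\le3/2\text{ on }\Delta_d,\ \ c_*D\log D\ge n\big)\to0\quad\text{in probability}.$$

*Proof.* Let $o$ be the vertex at which $x_i=0$ for all $i\in I'$. Write $0$ for the index with $j_i=0$ for all $i\in I'$. Then $g(o)=Dw_0$ and $b_0\le\exp(-\sum_{I'}s_i)$. Put $\bar g=g-w_0K_0$ and $y_i=(m_i+1)x_i$. We claim that, if $D>1$ and $1/2\le g\le3/2$, then

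$$\log\frac{g(x)}{\bar g(x)}\le\psi(y):=C_1e^{-\sum_{I'}y_i}\Big\{1+\sum_{I'}\log^+(1/y_i)\Big\}.\tag{S21}$$

Where $b_0\le1/6$, we have $w_0K_0/g\le3b_0\le1/2$. Then $\log(g/\bar g)\le6b_0$, and (S21) follows because $y_i\le s_i+1$.

For the other points, choose $x^1$ with $b_0(x^1)=1/6$, so that $\bar g(x^1)\ge1/4$. By (S2) and (S3), $\widetilde Kw\le C$. Hence the indices beyond a constant distance from $x^1$ contribute at most $1/8$ to $\bar g(x^1)$. The remaining indices satisfy $\sum_{I'}j_i\le C$, so there are boundedly many of them. Some $j\ne0$ among them must have $Dw_j\ge c$. Consequently,

$$\bar g\ge cb_j\ge c\,b_0\prod_{I'}y_i^{j_i}.$$

Where $b_0>1/6$ we also have $\sum_{I'}y_i\le C$, and (S21) follows.

Given $k$, the prior makes $w_0\sim{\rm Beta}(\alpha_0,M_0-\alpha_0)$ independent of $\hat g=\bar g/(1-w_0)$. We always have $g\ge(1-w_0)\hat g$. On the event $1/2\le g\le3/2$, we have $g\le e^\psi\hat g$ and $w_0\ge1/(2D)$. Put $S_k=\sum_X\psi(y(X))$. Bayes' formula gives

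$$\Pi_n(1/2\le g\le3/2\mid k)\le e^{S_k}\,\frac{\Pr\{w_0\ge1/(2D)\}}{{\rm E}(1-w_0)^n}.$$

For every integer $N\ge1$,

$$1-{\rm E}(1-w_0)^N\le\sum_{t=0}^{N-1}\frac{\alpha_0}{M_0+t}\le\frac{C\log(N+1)}D.$$

Use this with $N=2D$ and with $N=n$. For large $n$ and $c_*D\log D\ge n$, we obtain

$$\Pi_n(1/2\le g\le3/2\mid k)\le Ce^{S_k}(\log D)/D.\tag{S22}$$

It remains to bound $S_k$ for all these degrees at once. Round each $m_a+1$ down to a power of two, $2^{t_a}$. Since $\psi$ decreases in each coordinate, this replaces $S_k$ by a larger sum $S'_t$. Put $D'_t=\prod_a2^{t_ad'_a}\asymp D$ and $c_1=1/(2C_1)$.

The function $e^{c_1\psi}-1$ is integrable on $\mathbb R_+^d$. Hence, for $c_*$ small,

$${\rm E}_{g_0}e^{c_1S'_t}\le\exp(Cn/D'_t)\le(D'_t)^{c_1/4}.$$

It follows that $\Pr(S'_t>\frac12\log D'_t)\le(D'_t)^{-c_1/4}$. This bound is summable over $t\in\mathbb N_0^q$, and the smallest relevant $D'_t$ tends to infinity with $n$. So, with probability tending to one, (S22) is at most $CD^{-1/2}\log D$ for all relevant $k$. ∎

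### S5.2 Densities that force large degrees

As in Freedman (1965), the counterexamples come from Baire's theorem. Let $\mathcal P$ be the set of polynomial densities with values in $(3/4,5/4)$. Let $\mathbb X$ be its closure in the supremum norm for Theorem 3.3, and in $C^\beta$ for Theorem 3.4(ii). In the first case, $\mathbb X$ consists of all continuous densities with values in $[3/4,5/4]$. The function

$$H_n(g_0)={\rm E}_{g_0}\Pi_n(c_*D\log D<n)$$

is continuous on the complete space $\mathbb X$.

We show that each open set $\bigcup_{n\ge N}\{H_n<1/N\}$ is dense. Then $\liminf_nH_n=0$ on a dense $G_\delta$ set. Since $\|g-g_0\|_\infty\le1/4$ implies $1/2\le g\le3/2$, Lemma S8 gives (4) on that set.

*Step 1: choice of scales.* Fix $g_1\in\mathcal P$ and a small $\kappa>0$. We choose degrees $k^t$, amplitudes $\kappa_t$ and sample sizes $n_t$. Write $m_a^t$ for the orders corresponding to $k^t$, and $D_t=D(k^t)$.

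If (3) fails, take $k^t$ with $D_t\to\infty$ and $\log\{1/p(k^t)\}=o(D_t\log D_t)$. Replacing $k_l^t$ by $\max(k_l^t,N_t)$, with $N_t\to\infty$ slowly enough, preserves this property. So we may assume $\min_am_a^t\to\infty$. Put $\kappa_t=\kappa$, and choose $n_t$ with

$$\log\{1/p(k^t)\}+D_t=o(n_t),\qquad n_t=o(D_t\log D_t).$$

For Theorem 3.4(ii), put $m_a^t=t$, $\kappa_t=\kappa t^{-\beta/2}$ and $n_t=\lceil t^b\rceil$, where $\beta+d/2<b<d$.

In both cases,

$$\log\{1/p(k^t)\}+\sqrt{D_t}\log^{\ell+1}(D_t/\kappa_t)=o(n_t\kappa_t^2).\tag{S23}$$

If $c_*D(k)\log D(k)<n_t$, then $D(k)/D_t$ is $o(1)$ in the first case and $O(t^{b-d})$ in the second. Hence there is a fixed integer $r$ such that, uniformly over these $k$,

$$\min_a\{(m_a+1)/m_a^t\}^{r/2}=o(\kappa_t).\tag{S24}$$

*Step 2: the perturbation.* Choose one coordinate $i(a)\in I'$ in each factor. With $b_j$ of degree $k^t$, define

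$$\varphi_t(x)=\sum_j\sum_a\cos\Big(\frac{j_{i(a)}}{\sqrt{m_a^t}}\Big)b_j(x)=\sum_a{\rm Re}\Big\{1+x_{i(a)}\big(e^{{\rm i}/\sqrt{m_a^t}}-1\big)\Big\}^{m_a^t},$$

and put $g^t=g_1+\kappa_t(\varphi_t-\int\varphi_t\,d\mu)$.

On $[0,1]$, the $s$th derivative of the $a$th summand is bounded by $(m_a^t)^{s/2}$. So $g^t$ is within $C\kappa$ of $g_1$ in the norm of $\mathbb X$, and $g^t\in\mathcal P$ for small $\kappa$. By Lemma S7, $g_1-1/2$ has nonnegative coefficients of degree $k^t$ for large $t$. If $2q\kappa\le1/2$, so does $g^t$. Thus $g^t$ is itself a mixture of degree $k^t$.

*Step 3: a test against small degrees.* Let $\zeta$ be a nonzero smooth function with values in $[0,1]$ and support in $[1/4,3/4]$. Put $\zeta_a(x)=\zeta(x_{i(a)})\cos(\sqrt{m_a^t}\,x_{i(a)})$. Uniformly in $y\in[0,1]$,

$$\{1+y(e^{{\rm i}/\sqrt m}-1)\}^m=e^{{\rm i}\sqrt m\,y-y(1-y)/2}+o(1).$$

So the $a$th summand of $\varphi_t$ contributes $(c_a+o(1))\kappa_t$ to $\int\zeta_ag^t\,d\mu$, for some $c_a>0$. By repeated integration by parts, $g_1$ and the terms not involving $x_{i(a)}$ contribute $o(\kappa_t)$. Hence there is $c_2>0$ such that $\int\zeta_ag^t\,d\mu\ge2c_2\kappa_t$ for every $a$ and all large $t$.

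Now let $g$ have degree $k$. Under $K_j$, the coordinate $x_{i(a)}$ has a beta density that is a polynomial of degree $m'=m_a+d'_a-1$. If $y\in[1/8,7/8]$ and $|y'|\le1/(8\sqrt{m'+1})$, its modulus at $y+{\rm i}y'$ is at most $(1+64y'^2)^{m'/2}\le2$ times its value at $y$. By Cauchy's formula, its $s$th derivative has $L_1$ norm at most $C_s(m_a+1)^{s/2}$ on $[1/4,3/4]$. Integrating by parts $r$ times gives

$$\Big|\int\zeta_ag\,d\mu\Big|\le C_r\{(m_a+1)/m_a^t\}^{r/2}.$$

Let $T_t=\{\mathbb P_{n_t}\zeta_a\ge c_2\kappa_t\text{ for all }a\}$. Since $n_t\kappa_t^2\to\infty$, Hoeffding's inequality shows that $T_t$ has probability tending to one under $g^t$. Together with (S24), it also gives $G^{n_t}(T_t)\le e^{-c_3n_t\kappa_t^2}$ for some $c_3>0$, uniformly over mixtures with $c_*D\log D<n_t$.

*Step 4: conclusion.* Apply Lemma S6 with true density $g^t$, degree $k^t$, and $\epsilon$ a sufficiently small multiple of $\kappa_t$. By (S23), $\mathcal R_{n_t}\ge e^{-c_3n_t\kappa_t^2/2}$ with probability tending to one. Fubini's theorem now gives

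$$H_{n_t}(g^t)\le o(1)+e^{-c_3n_t\kappa_t^2/2}\to0.$$

Since $g_1$ and $\kappa$ were arbitrary, the open sets above are dense. This completes the proofs of Theorems 3.3 and 3.4. ∎

## S6 Proof of Corollary 3.5

The weight $\varpi$ is the product of a function of $x'$, whose reciprocal is integrable, and a function of $y$ that is bounded below on $\mathcal K$. Hence, for $y\in\mathcal K$,

$$\delta(y):=\int|g(x',y)-g_0(x',y)|\,d\mu(x')\le C_{\mathcal K}\|\varpi(g-g_0)\|_\infty.$$

The marginal error at $y$ is at most $\delta(y)$. The $L_1$ error of the conditional density is at most $2\delta(y)/g_0(y)$. Both claims therefore follow from Theorem 3.2.

Under (3), Theorem 3.3 gives uniform convergence of the joint density, and hence of the marginal. Their ratio then converges uniformly wherever $g_0(y)$ is bounded away from zero. ∎
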